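# Variable clustering in exchangeable block models: swap information and instance-wise recovery bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many independent copies of a vector $X=(X_1,\dots,X_p)$ are needed to recover its groups of exchangeable variables. Known answers rely on a particular model and a separation metric designed for it. We allow any law $P$ with $K\ge2$ groups, the smallest having size $m\ge2$, and associate to it one number, the *swap information* $\iota(P)$. Suppose that $P$ is known up to a relabelling of the variables and that one labelled variable per group is given. We prove that the minimal sample size for exact recovery is then $1/\iota(P)$, up to a factor polylogarithmic in $p$ that does not depend on $P$. Without labelled variables, the upper bound acquires a factor $1+K/m$, which cannot be removed in general. The characterization therefore persists whenever $K\lesssim m$. For bounded $K$ our bounds differ by a single logarithm, which is also unavoidable. Our procedure adapts to an unknown law in a countable dictionary, at a cost governed by its description length divided by $m$. It does not run in polynomial time. For Gaussian laws, $\iota(P)$ is given by a ratio of determinants, up to the logarithm of the condition number. We also show that the usual benchmark, in which all but two labels are revealed, can underestimate the sample size by a factor nearly linear in $p$.

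## 1. Introduction

In model-based variable clustering, the groups are a feature of the law of $X$, so one can ask how many observations are needed to find them. Bunea, Giraud, Luo, Royer and Verzelen [7] studied this question for $G$-block covariance models. They obtained different Gaussian minimax thresholds for two separation metrics, $\mathrm{MCOD}(\Sigma)$ and $\Delta(C^*)$. Each threshold describes the worst law in a class, and neither metric determines the difficulty of a given law.

Precise answers are available for several other models. These include the Ising block model with two groups [4], isotropic Gaussian mixtures [10, 13, 20], mixtures with sub-exponential components [11], and the stochastic block model [2]. The analyses use a parametric form, or independence given the labels. Many of them reduce clustering to a local test on one or two labels, all other labels being known [1].

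In this work we ask whether one quantity governs the problem for *every* law. We show that there is such a quantity, up to logarithmic factors and a cost for identifying which group is which. It is not given by the local test.

### 1.1. The exchangeable block model

Let $P$ be a law on $\Omega=\mathcal X^p$, where $\mathcal X$ is any measurable space. The symmetric group $S_p$ permutes the coordinates, and $\pi P$ denotes the law of $\pi X$. We write $a\sim b$ when exchanging $X_a$ and $X_b$ leaves $P$ unchanged. Our target is the partition $G^*=\{G_1^*,\dots,G_K^*\}$ into classes of this relation. This is the $G$-exchangeable model of Bunea, Giraud and Luo [6].

**(i) Gaussian block covariance models.** Let $X\sim N(0,\Sigma)$ with $\Sigma=AC^*A^t+\Gamma$, where $A$ is a membership matrix and $\Gamma$ is diagonal. If $\Gamma$ is constant on each group, then $G^*$ is the partition studied in [7]. The matrix $C^*$ may be indefinite.

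**(ii) Spin and latent models.** Ising and Potts block models are covered, with arbitrary couplings. So are models in which the variables are independent given a latent factor, and identically distributed within each group.

### 1.2. Our contribution

We observe i.i.d. copies $X^{(1)},\dots,X^{(n)}$ of $X$. A *matching* $M$ is a set of disjoint pairs of indices. It is *crossing* if each of its pairs joins two different groups of $G^*$. Let $P_M$ be the law of $X$ after each pair of $M$ has been swapped independently with probability $1/2$. The swap information is

$$
\iota(P):=\min_{M\neq\emptyset\text{ crossing}}\ \frac{\mathrm{KL}(P\,\|\,P_M)}{|M|}. \tag{1.1}
$$

It is the least entropy created per pair by randomly exchanging variables between groups. It depends only on the law of one observation.

Table 1 summarizes our bounds, up to numerical constants. Throughout the paper,

$$
\Lambda:=c_1\min\{K,(\log p)^{c_2}\}, \tag{1.2}
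$$

where $c_1,c_2$ are the numerical constants of Theorem 4.1.

| What is known | Necessary $n$ | Sufficient $n$ |
|---|---|---|
| $P$ up to relabelling, and one labelled variable per group | $1/\iota$ | $\Lambda\log p/\iota$ |
| $P$ up to relabelling | $1/\iota$ | $\Lambda\log^2p\,(1+K/m)/\iota$ |
| A dictionary in which all relabellings of $P$ have description length at most $d$ | $1/\iota$ | $\Lambda\log p\,(\log p+d/m)/\iota$ |

*Table 1. Sample sizes for exact recovery, for every law with $K\ge2$ and $m\ge2$.*

**(1) A characterization valid for all laws without singleton groups.** Theorem 3.1 gives the first two rows. It needs no moment, independence or balance condition. Proposition 3.2 shows that the factor $1+K/m$ and one logarithm are unavoidable.

**(2) A uniform bound on the evidence against symmetry.** Our main technical result, Theorem 4.1, controls the likelihood ratios of $P$ against $P_M$ for all crossing matchings at once. A union bound cannot do this. The proof uses the fact that overlapping swaps do not commute.

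**(3) An adaptive procedure.** The SWAP procedure of Section 4 attains all three rows. It needs neither $K$ nor the group sizes as separate inputs.

**(4) Consequences for covariance models.** Under a fourth moment condition, both metrics of [7] give lower bounds on $\iota(P)$. For Gaussian laws we evaluate $\iota(P)$ up to the logarithm of the condition number.

### 1.3. Organization of the paper

Section 2 gives the basic properties of the swap information. Section 3 states the thresholds. Section 4 presents and analyses the procedure. Section 5 treats covariance models, and Section 6 discusses scope and limitations. The longer proofs are in Appendices A–C.

### 1.4. Notation

We write $\iota=\iota(P)$, $m=\min_k|G_k^*|$ and $\lambda=9\log p$. The number of groups of a partition $G$ is $|G|$. The group generated by the transpositions of a matching $M$ is $\langle M\rangle$. Unsubscripted $c$ and $C$ denote positive numerical constants that may change from line to line. The symbol $\lesssim$ hides such a constant, and $\lesssim_{\log}$ also hides a fixed power of $\log p$.

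### 1.5. Distributional assumptions

The following is assumed everywhere.

**Assumption 1.** The partition $G^*$ satisfies $K\ge2$ and $m\ge2$.

## 2. Cluster identifiability and swap information

The identity $(a\,c)=(a\,b)(b\,c)(a\,b)$ shows that $\sim$ is an equivalence relation. Hence $G^*$ is the unique coarsest partition such that $P$ is invariant under permutations within groups. The partition of $\pi P$ is $\pi G^*$.

For a law $Q$ and a finite group $H$ acting on its sample space, set

$$
Q_H=\frac1{|H|}\sum_{g\in H}gQ,\qquad I_Q(H)=\mathrm{KL}(Q\|Q_H)\le\log|H|.
$$

This is the mutual information between a uniform $g\in H$ and $gX$, where $X\sim Q$. We write $I_Q(M)$ for $I_Q(\langle M\rangle)$.

**Lemma 2.1.**

*(a) If $R$ is $H$-invariant, then $\mathrm{KL}(Q\|R)=I_Q(H)+\mathrm{KL}(Q_H\|R)$.*

*(b) If $H'\subset H$, then $I_Q(H')\le I_Q(H)$.*

*(c) If $H$ and $H'$ commute elementwise, then $I_Q(H'H)=I_Q(H')+I_{Q_{H'}}(H)$ and $I_{Q_{H'}}(H)\le I_Q(H)$.*

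*Proof.* The density $dQ_H/dR$ is invariant, so its logarithm has the same mean under $Q$ and $Q_H$. If this density does not exist, both sides are infinite. This gives (a). Part (b) and the identity in (c) follow from (a). The inequality in (c) is data processing under averaging over $H'$. ∎

In particular, $0<\iota\le\log2$. For a fixed matching $M$, the function $T\mapsto I_P(T)$ on subsets of $M$ is nondecreasing and submodular.

The definition simplifies when $K$ is bounded. Let $M_{jk}$ be a maximum matching between $G_j^*$ and $G_k^*$. For a matching between these two groups, $I_P$ depends only on the number of pairs, and it is concave in that number by submodularity. Every crossing matching has a fraction $1/\binom K2$ of its pairs between some two groups. So $\iota$ is within a factor $\binom K2$ of $\min_{j<k}I_P(M_{jk})/|M_{jk}|$, with equality when $K=2$.

## 3. Instance-wise thresholds for perfect recovery

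Let $n^*(P)$ be the smallest $n\ge1$ for which some, possibly randomized, estimator satisfies

$$
\mathbb P_{\pi P}(\widehat G=\pi G^*)\ge3/4\qquad\text{for all }\pi\in S_p. \tag{3.1}
$$

The estimator may depend on $P$, but not on $\pi$. A lower bound on $n^*(P)$ therefore applies, at the single law $P$, to any method that does not depend on the ordering of the variables.

Next choose one variable in each group, called its *anchor*. Define $n_{\rm a}(P)$ by requiring (3.1) only for permutations that fix the anchors. By exchangeability, it does not depend on which anchors are chosen. Clearly $n_{\rm a}(P)\le n^*(P)$.

**Theorem 3.1.** *For every law $P$ satisfying Assumption 1,*

$$
\frac1{32\,\iota(P)}\le n_{\rm a}(P)\le\frac{10\,\Lambda\log p}{\iota(P)},
$$

*and*

$$
\frac1{32\,\iota(P)}\le n^*(P)\le\frac{C\Lambda}{\iota(P)}\min\Big\{\Big(1+\frac Km\Big)\log^2p,\ \ \log p+K\log K\Big\}.
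$$

Thus $1/\iota$ always determines $n_{\rm a}$ up to logarithmic factors. It does the same for $n^*$ when $K\lesssim m$, which allows up to $\sqrt p$ balanced groups. For bounded $K$ we get $1/\iota\lesssim n^*\lesssim\log p/\iota$.

The lower bound uses the uniform prior on a hypercube of disjoint swaps. The content of the theorem is that, in these regimes, no other prior is substantially harder.

**Proposition 3.2.**

*(a) For all large even $p$, there are two laws with $K=2$ such that $n^*\lesssim1/\iota$ for the first and $n^*\gtrsim\log p/\iota$ for the second.*

*(b) For every even $K\ge8$ and every $m\ge2$, there is a law with $K$ groups of size $m$ such that $n^*\gtrsim(1+K/m)/\iota$.*

In (b), the difficulty comes from not knowing which observed group corresponds to which group of $P$. Anchors supply exactly this information. Both results are proved in Appendix B.

## 4. SWAP for variable clustering

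### 4.1. SWAP procedure

If a partition is correct, swapping variables inside its groups does not change the law. We reject a partition when the data contradict many such swaps.

For a law $Q$, let $f$ be a finite density with respect to $Q_{S_p}$, and set

$$
f_M(x)=2^{-|M|}\sum_{\omega\in\langle M\rangle}f(\omega x),\qquad
F_Q(M)=\sum_{i=1}^n\log\frac{f(X^{(i)})}{f_M(X^{(i)})},
$$

with $0/0=1$. The ratio $f/f_M$ averages to one on every orbit of $\langle M\rangle$. So $\mathbb E e^{F_Q(M)}=1$ under *any* $\langle M\rangle$-invariant law. This is the classical likelihood ratio for testing invariance [19], studied as an e-value in [17].

A *challenge* to a partition $G$ is a pair $(G',M)$ with two properties. First, $G'$ is a partition with $|G'|\ge|G|$. Second, $M$ is nonempty, and maximal for inclusion among matchings whose pairs are joined in $G$ and separated in $G'$.

A *dictionary* assigns to each partition $G'$ a countable, possibly empty, list of laws $Q$, with positive weights satisfying $\sum_Qw_{G'}(Q)\le1$. As in [3], we view $\log(1/w_{G'}(Q))$ as a description length.

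> **The SWAP algorithm**
>
> 1. Reject $G$ if, for some challenge $(G',M)$ and some $Q$ in the list of $G'$,
> $$F_Q(M)\ge\lambda|M|+\log\big(1/w_{G'}(Q)\big).$$
> 2. Output an unrejected partition with the fewest groups, breaking ties by a fixed rule.
>
> **SWAP with voting**
>
> 1. Form $J_0=\lceil17\log p\rceil$ disjoint batches of $\lfloor n/J_0\rfloor$ observations.
> 2. In each batch, relabel the variables by an independent uniform permutation, run SWAP, and undo the relabelling.
> 3. Join two variables if a majority of batches join them, and output the connected components.

The partition into singletons has no challenge, so the output is always defined.

### 4.2. Perfect cluster recovery with SWAP

Write $F=F_P$ for the statistic built from the true law.

**Theorem 4.1.** *There are numerical constants $c_1,c_2\ge1$ in (1.2) such that the following holds under Assumption 1. If $n\iota\ge\Lambda\log p$, then with probability at least $0.95$,*

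$$
F(M)\ge\frac{n\iota}{\Lambda}|M|\qquad\text{for all crossing matchings }M.
$$

For each $M$, we have $\mathbb EF(M)\ge n\iota|M|$ by definition. The difficulty is uniformity. There can be $p^{\Theta(s)}$ crossing matchings of size $s$. Yet the sample may carry no information on a given one with probability $e^{-O(n\iota)}$, however large $s$ is. Appendix A shows that matchings with little evidence can be composed, until they produce such a matching inside one chosen independently of the data. This last event can be excluded directly.

**Theorem 4.2.** *Under Assumption 1, the following hold.*

*(a) For any dictionary, SWAP rejects $G^*$ with probability at most $2p^{-3}$.*

*(b) If $w_{G^*}(P)\ge e^{-d}$ and $n\iota\ge\Lambda(\lambda+d)$, then SWAP outputs $G^*$ with probability at least $0.9$.*

*(c) If $w_{\pi G^*}(\pi P)\ge e^{-d}$ for all $\pi\in S_p$ and*

$$
\lfloor n/J_0\rfloor\,\iota\ge\Lambda(\lambda+40d/m),
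$$

*then SWAP with voting outputs $G^*$ with probability at least $1-1/p$.*

The proof is in Appendix B. By (c), a description length $d\lesssim m\log p$ changes the guarantee only by a constant factor.

## 5. Block covariance models

Let $X\in\mathbb R^p$ be centered, with positive definite covariance $\Sigma$. Exchangeability gives $\Sigma=AC^*A^t+\Gamma$, with $A$ associated to $G^*$. Relative to this partition, the metrics of [7] are

$$
\mathrm{MCOD}(\Sigma)=\min_{j\ne k}\max_l|C^*_{jl}-C^*_{kl}|,\qquad
\Delta(C^*)=\min_{j\ne k}(C^*_{jj}+C^*_{kk}-2C^*_{jk}).
$$

**Proposition 5.1.** *Suppose that $\mathbb E(v^tX)^4\le\kappa_4(v^t\Sigma v)^2$ for all $v$. With $\tau=\max\{\Delta(C^*),0\}/|\Gamma|_\infty$,*

$$
\iota(P)\ge\frac c{\kappa_4}\max\Big\{\frac{\mathrm{MCOD}(\Sigma)^2}{|\Sigma|_\infty^2},\ \min(1,\tau,m\tau^2)\Big\}.
$$

For bounded $\kappa_4$ and $n\gtrsim\log p$, the condition $n\iota\gtrsim\log p$ thus follows from either

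$$
\mathrm{MCOD}(\Sigma)\gtrsim|\Sigma|_\infty\sqrt{\frac{\log p}n}
\qquad\text{or}\qquad
\tau\gtrsim\sqrt{\frac{\log p}{nm}}+\frac{\log p}n.
$$

These are the two thresholds of [7].

For Gaussian laws we have a two-sided estimate. Let $\Sigma_M$ be the covariance of $P_M$, and define

$$
\mathrm{LD}(\Sigma)=\min_{M\ne\emptyset\text{ crossing}}\frac1{2|M|}\log\frac{\det\Sigma_M}{\det\Sigma}.
$$

**Theorem 5.2.** *Let $P=N(0,\Sigma)$ satisfy Assumption 1, with the eigenvalues of $\Sigma$ in $[1/\kappa,\kappa]$ for some $\kappa\ge2$. Then*

$$
\frac c{\log\kappa}\,\mathrm{LD}(\Sigma)\le\iota(P)\le\mathrm{LD}(\Sigma).
$$

*Moreover, one procedure, which uses none of $\Sigma,K,m,\kappa$, recovers $G^*$ with probability at least $1-2/p$ whenever*

$$
n\ge\frac{C\Lambda\log p\,\log\kappa}{\mathrm{LD}(\Sigma)}\Big(\log p+\frac{K^2}m\log(np\kappa)\Big).
$$

The next example shows that single pairs do not suffice in (1.1).

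**Proposition 5.3.** *Let $p\ge4$, let $g\in\{-1,1\}^p$ have zero sum, and let $P=N(0,\Sigma)$ with*

$$
\Sigma=I-\frac{1-1/p}{p}\,gg^t.
$$

*Every crossing pair $e$ has $I_P(\{e\})\ge1/64$, but $n_{\rm a}(P)\ge p/(32\log p)$.*

Here $O(\log p)$ observations decide any single swap with polynomially small error, once the other labels are known. Clustering needs almost $p$ observations. The results of this section are proved in Appendix C.

## 6. Discussion

### 6.1. Comparison with the stochastic block model

In the stochastic block model, the exact recovery threshold is given by a local test [1, 2]. Proposition 5.3 shows that this principle can fail for dependent variables. The tests for different pairs may all draw on the same few bits of information. Dividing by $|M|$ in (1.1) accounts for this sharing.

### 6.2. Extension to other models

Theorems 3.1, 4.1 and 4.2 use only that $S_p$ acts measurably on $\Omega$. They therefore hold for i.i.d. graphs, hypergraphs or rankings on $p$ common items, with arbitrary dependence inside each observation.

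### 6.3. Limitations

Our proof gives a large value of $c_2$, which we have not optimized. We do not know whether $\Lambda$ can be replaced by a constant. Singleton groups are excluded, as are noise variances that vary within a group. Finally, SWAP searches over all partitions. The low-degree bounds of [13, 14] suggest that no polynomial-time method attains these rates, even for latent Gaussian models with many groups.

## Appendix A. Proof of Theorem 4.1

Let $\mathsf h^2(Q,R)=\int(\sqrt{dQ}-\sqrt{dR})^2$. We use the standard inequalities [5, Lemma 5]

$$
\mathsf h^2(Q,R)\le\mathrm{KL}(Q\|R)\le\big(2+\log\|dQ/dR\|_\infty\big)\,\mathsf h^2(Q,R). \tag{A.1}
$$

Set $\overline F(M)=F(M)+2\lambda|M|$. A matching $T$ is *$\ell$-routable* in a graph if its pairs are joined by vertex-disjoint paths of that graph, each with at most $\ell$ edges.

### A.1. Composing swaps

For a law $\mathbf Q$ on $\Omega^n$, write $\mathbf I_{\mathbf Q}(M)=I_{\mathbf Q}(\langle M\rangle^n)$. Here the swaps act separately on each observation. By Lemma 2.1, $\mathbf I_{\mathbf Q}$ is nondecreasing, and subadditive on disjoint parts of a matching.

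**Lemma A.1.** *Consider vertex-disjoint paths, each with between $1$ and $\ell$ edges. Let $T$ match their endpoints, and let $M_1,M_2$ consist of their odd and even edges. For every $\mathbf Q$,*

$$
\mathbf I_{\mathbf Q}(T)\le48\ell^4\big(\mathbf I_{\mathbf Q}(M_1)+\mathbf I_{\mathbf Q}(M_2)\big).
$$

*Proof.* First take one path and one observation. Let $H$ be the symmetric group on the vertices of the path. Let $H^1,H^2$ be the subgroups generated by its odd and even edges. For any law $Q$ and $g\in H^j$,

$$
\mathsf h(Q,gQ)\le2\mathsf h(Q,Q_{H^j})\le2\sqrt{I_Q(H^j)}.
$$

By odd–even transposition sort, every element of $H$ is a product of $\ell+1$ elements of $H^1\cup H^2$. The triangle inequality and convexity give

$$
\mathsf h^2(Q,Q_H)\le16\ell^2\big(I_Q(H^1)+I_Q(H^2)\big).
$$

Since $2+\log|H|\le3\ell^2$, inequality (A.1) proves the claim for this block.

We now tensorize, as in the block factorization of entropy [8]. Enumerate the commuting groups $H_1,H_2,\dots$, one for each path and observation. Let $Q_t$ be the average of $\mathbf Q$ over $H_1\cdots H_{t-1}$. Lemma 2.1 gives

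$$
\mathbf I_{\mathbf Q}(T)\le\sum_tI_{Q_t}(H_t)\le48\ell^4\sum_{j=1}^2\sum_tI_{Q_t}(H_t^j).
$$

By Lemma 2.1(c), $I_{Q_t}(H_t^j)$ can only increase if $Q_t$ is replaced by the average of $\mathbf Q$ over $H_1^j\cdots H_{t-1}^j$. After this replacement, the sum over $t$ equals $\mathbf I_{\mathbf Q}(M_j)$. ∎

We next transfer these inequalities to the sample. This is a form of the duality between entropy and Brascamp–Lieb inequalities [9].

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-p^{-5}$ on which the following hold.*

*(a) Every matching satisfies $\overline F(M)\ge\lambda|M|$, and $F(M)=0$ if all pairs of $M$ lie within groups of $G^*$.*

*(b) If $N_1,\dots,N_t$ are matchings and $T$ is $\ell$-routable in their union, then*

$$
\overline F(T)\le C\ell^4\log(2t)\sum_{i=1}^t\overline F(N_i).
$$

*Proof.* Let $\mathbf P=P^{\otimes n}$, and let $\mathbf Q$ be $\mathbf P$ conditioned on an event $\mathcal A$ of positive probability. A subscript $M$ denotes averaging over $\langle M\rangle^n$. By Lemma 2.1(a),

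$$
\mathbb E_{\mathbf Q}F(M)=\mathbf I_{\mathbf Q}(M)+\mathrm{KL}(\mathbf Q_M\|\mathbf P_M)-\mathrm{KL}(\mathbf Q\|\mathbf P).
$$

Data processing then yields

$$
\mathbf I_{\mathbf Q}(M)-\log\frac1{\mathbf P(\mathcal A)}\le\mathbb E_{\mathbf Q}F(M)\le\mathbf I_{\mathbf Q}(M).
$$

Suppose that $\mathbf I_{\mathbf Q}(M_0)\le\sum_ja_j\mathbf I_{\mathbf Q}(M_j)$ for all $\mathbf Q$, with $a_j>0$. Taking for $\mathcal A$ the event below, we obtain

$$
\mathbb P\Big(F(M_0)>\sum_ja_j\big(F(M_j)+u\big)\Big)\le e^{-u}.
$$

We apply this with $u=\lambda k$, where $k\ge1$ is the number of edges on the right-hand side. It gives each of the following, with failure probability at most $p^{-9k}$:

$$
F(M')\le F(M)+\lambda|M|\qquad(M'\subset M), \tag{A.2}
$$

$$
F(M)\le F(M')+F(M\setminus M')+2\lambda|M|\qquad(M'\subset M), \tag{A.3}
$$

$$
F(T)\le48\ell^4\big(\overline F(M_1)+\overline F(M_2)\big). \tag{A.4}
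$$

In (A.4), the matchings are those of Lemma A.1, and $\ell$ is the length of the longest path. Each inequality has at most $p^{2k}$ instances with $k$ edges. So all of them hold outside an event of probability $3\sum_{k\ge1}p^{-7k}\le p^{-5}$.

The first claim in (a) is (A.2) with $M'=\emptyset$. The second holds almost surely, because $P_M=P$ for such matchings.

For (b), let $M_1,M_2$ be the odd and even edges of the routing paths. Split $M_j$ into $t$ disjoint pieces, the $i$th contained in $N_i$. By (A.2), the value of $F$ on the $i$th piece is at most $\overline F(N_i)$. Merging the pieces along a binary tree with (A.3) gives

$$
F(M_j)\le\sum_i\overline F(N_i)+2\lambda|M_j|\lceil\log_2t\rceil.
$$

By (a), each of $\lambda|M_j|$ and $\lambda|T|$ is at most $\sum_i\overline F(N_i)$. Now apply (A.4). ∎

**Lemma A.3.** *Let $N,M$ be crossing matchings and $T_0\subset N$. Suppose that an injection $\phi:T_0\to M$ maps each pair to a pair joining the same two groups. On $\mathcal E$, some $T\subset M$ satisfies $|T|\ge|T_0|/5$ and $\overline F(T)\le C\overline F(N)$.*

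*Proof.* Write $\phi(ab)=a'b'$, with $a\sim a'$ and $b\sim b'$. Consider the path $a',a,b,b'$, omitting repeated vertices. Each vertex lies on at most two such paths, so each path meets at most four others. We can therefore select at least a fifth of them that are vertex-disjoint. Let $T$ match their endpoints.

The within-group edges of the selected paths form a matching $N_0$. By Lemma A.2(a), $\overline F(N_0)\le4\lambda|N|\le4\overline F(N)$. Since $T$ is $3$-routable in $N\cup N_0$, Lemma A.2(b) concludes the proof. ∎

### A.2. Subsets of a fixed matching

**Lemma A.4.** *Fix a crossing matching $M$ and suppose that $n\iota\ge72\log p$. With probability at least $1-p^{-5}$,*

$$
\overline F(T)\ge n\iota|T|/6\qquad\text{for all }T\subset M. \tag{A.5}
$$

*Proof.* For an ordering of $M$, let $T_e$ be the set of predecessors of $e$. We use Edmonds' theorem [12]. Let $\varphi$ be nondecreasing and submodular, with $\varphi(\emptyset)=0$. Then any $y\ge0$ with $\sum_{e\in T}y_e\le\varphi(T)$ for all $T$ is dominated by a convex combination, over orderings, of the vectors $(\varphi(T_e\cup\{e\})-\varphi(T_e))_e$.

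Apply this to $\varphi=I_P$ and $y_e=\iota$. By Lemma 2.1(c), there is a random ordering such that $\mathbb E\,I_{P_{T_e}}(\{e\})\ge\iota$ for every $e\in M$. Draw an independent ordering for each observation $i$, and put

$$
z_{i,e}=\log\frac{f_{T_e}(X^{(i)})}{f_{T_e\cup\{e\}}(X^{(i)})}.
$$

Given the ordering, this function is $\langle T_e\rangle$-invariant. So $e^{-z_{i,e}/2}$ has conditional mean $1-\frac12\mathsf h^2(P_{T_e},P_{T_e\cup\{e\}})$. The likelihood ratio of these two laws is at most $2$, so (A.1) gives $\mathbb Ee^{-z_{i,e}/2}\le1-\iota/6$. By Markov's inequality,

$$
\mathbb P\Big(\sum_iz_{i,e}\le n\iota/6\Big)\le e^{-n\iota/12}\le p^{-6}.
$$

Now fix $T\subset M$. The product $\prod_{e\in T}e^{z_{i,e}}$ averages to one on every orbit of $\langle T\rangle$. To see this, average over the swaps in increasing order. At each step the first remaining factor averages to one, and the later factors are invariant. Changing measure from $P$ to $P_T$ gives

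$$
\mathbb E\exp\Big(\sum_{e\in T}\sum_iz_{i,e}-F(T)\Big)\le1.
$$

Hence $F(T)\ge\sum_{e\in T}\sum_iz_{i,e}-\lambda|T|$, except with probability $p^{-9|T|}$. A union bound over $e$ and over nonempty $T$ finishes the proof. ∎

### A.3. The case $\Lambda=c_1K$

For each residue $r$ modulo $K$, let $M^{r}$ be the union of the matchings $M_{jk}$ of Section 2 over $j<k$ with $j+k\equiv r$. It is a crossing matching. With probability at least $1-(K+1)p^{-5}\ge0.95$, the event $\mathcal E$ holds and (A.5) holds for every $M^r$.

Let $N$ be any crossing matching. For some $r$, at least $|N|/K$ of its pairs join groups whose indices sum to $r$ modulo $K$. These pairs inject into $M^r$ as in Lemma A.3. Therefore

$$
\frac{n\iota|N|}{30K}\le C\big(F(N)+18|N|\log p\big).
$$

Since $\log p\le n\iota/(c_1K)$, the claim follows when $c_1$ is large enough.

### A.4. Routing through random matchings

We use the following construction. Suppose that nonnegative edge weights $q_e$ sum to at most $\gamma$ at every vertex. Select each edge independently with probability $q_e/(4\gamma)$, and keep the selected edges that are isolated. The resulting matching $M$ uses only edges of positive weight, and

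$$
\mathbb P(e\in M)\ge q_e/(8\gamma). \tag{A.6}
$$

The next lemma assumes nothing about the dependence between the edges of $N$. Its proof borrows the walk and the entropy potential of the cut-matching game [15, 16].

**Lemma A.5.** *Let $B\subset\{1,\dots,p\}$ and $0<\vartheta,\gamma\le1$. Let $N$ be a random matching on $B$ that covers each vertex with probability at most $\gamma$, with $\mathbb E|N|\ge\vartheta\gamma|B|$. Let $M$ be a random matching on $B$ with $\mathbb P(e\in M)\ge\mathbb P(e\in N)/(8\gamma)$ for all $e$. Set*

$$
t=\Big\lceil\frac{8\log p}{\vartheta\gamma}\Big\rceil,\qquad L=\frac{9\log p}\vartheta,\qquad\ell=\frac{256L}\vartheta,
$$

*and let $N_1,\dots,N_t$ be i.i.d. copies of $N$, independent of $M$. There is a random $T\subset M$ that is $\ell$-routable in $\bigcup_iN_i$ and satisfies $\mathbb E|T|\ge c\vartheta^2|B|/L^2$.*

*Proof.* Consider a walk that starts at $b$ and reads $N_i,N_{i-1},\dots,N_1$. At each step it crosses the incident edge, if there is one, with probability $1/2$. Let $\xi_b^i$ be the law of its endpoint. Passing from $i$ to $i+1$ replaces $\xi_b^i$ and $\xi_{b'}^i$ by their average, for every $bb'\in N_{i+1}$.

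The sum over $b$ of the entropies of $\xi_b^i$ is nondecreasing in $i$, and lies in $[0,|B|\log p]$. Call $bb'$ *close* at time $i$ if $\|\xi_b^i-\xi_{b'}^i\|_{\rm TV}\le1/2$. By Pinsker's inequality, averaging a pair that is not close increases the sum by at least $1/4$. So for some deterministic $i<t$, the expected number of pairs of $N_{i+1}$ that are not close at time $i$ is at most

$$
4|B|\log p/t\le\vartheta\gamma|B|/2.
$$

Fix this $i$, and let $T_0$ be the set of close pairs of $M$. Both $N_{i+1}$ and $M$ are independent of $N_1,\dots,N_i$. Hence $\mathbb E|T_0|\ge\vartheta|B|/16$.

Condition on all the matchings. Let $D_v$ be the number of $N_1,\dots,N_i$ that cover $v$. Each step of the walk is doubly stochastic, so

$$
\sum_b\mathbb P(\text{the walk from }b\text{ visits }v)\le1+D_v.
$$

Independently for each $e=bb'\in T_0$, couple the walks from $b$ and $b'$ so that their endpoints agree with probability at least $1/2$, and condition on agreement. The union $\Pi_e$ of the two traces is connected and contains $b$ and $b'$. Since $T_0$ is a matching,

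$$
u_v:=\sum_{e\in T_0}\mathbb P(v\in\Pi_e)\le2(1+D_v).
$$

Unconditionally, $D_v$ is binomial with mean at most $t\gamma\le L$. Thus $\mathbb Eu_v\le4L$ and $\mathbb Eu_v^2\le20L^2$.

Mark each $e\in T_0$ independently with probability $\delta=\vartheta/(1280L^2)$. Let $T$ consist of the marked pairs whose trace has at most $\ell$ vertices and meets no other marked trace. Then $T$ is $\ell$-routable, and

$$
\mathbb E|T|\ge\delta\,\mathbb E|T_0|-\frac\delta\ell\sum_v\mathbb Eu_v-\delta^2\sum_v\mathbb Eu_v^2\ge\frac{\delta\vartheta|B|}{32}.\qquad∎
$$

### A.5. The case $\Lambda=c_1(\log p)^{c_2}$

Here $(\log p)^{c_2}\le K\le p$ and $p\ge4$. By taking $c_2$ large, we may therefore assume that $p$ exceeds any required numerical constant. The factors hidden in $\lesssim_{\log}$ below do not depend on $c_2$.

Suppose that the conclusion of the theorem fails with probability greater than $1/20$. Let $N$ be the first violating matching in a fixed enumeration, with $N=\emptyset$ if there is none. It is a symmetric function of the observations. Put

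$$
q_e=\mathbb P(e\in N),\qquad s=\mathbb E|N|\ge1/20.
$$

**Step 1: restriction to a subsample.** Let $J=\lceil150\log p\rceil$ and $n_0=\lfloor n/J\rfloor$. Let $\mathbf Y$ consist of the first $n_0$ observations. *From now on, $\overline F$, $\mathcal E$ and (A.5) refer to $\mathbf Y$.* Define $\rho=n_0\iota/\Lambda+2\lambda$. For large $c_2$, the hypothesis $n\iota\ge\Lambda\log p$ gives $n_0\iota\ge72\log p$ and $\rho\le37Jn_0\iota/\Lambda$. We will prove

$$
n_0\iota\lesssim_{\log}\rho, \tag{A.7}
$$

which is a contradiction when $c_2$ is large enough.

By symmetry and the definition of $N$, we have $\mathbb E\overline F(N)\le\rho s$. For fixed $M$, we have $\mathbb Ee^{-\overline F(M)}\le e^{-2\lambda|M|}$. So the negative part of $\overline F(N)$ has mean at most $\sum_{M\ne\emptyset}e^{-2\lambda|M|}\le\rho s$, and

$$
\mathbb E\,\overline F(N)_+\le2\rho s. \tag{A.8}
$$

Let $q_e^{\mathbf Y}=\mathbb P(e\in N\mid\mathbf Y)$ and $r_e=\min(q_e,q_e^{\mathbf Y})$. Conditionally on $e\in N$, the whole sample has divergence $\log(1/q_e)$ from $P^{\otimes n}$. Divergence from a product law is superadditive over disjoint blocks. By symmetry, the conditional law of $\mathbf Y$ thus has divergence at most $\log(1/q_e)/J$ from $P^{\otimes n_0}$. Its density is $q_e^{\mathbf Y}/q_e$, so Pinsker's inequality gives

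$$
\mathbb Er_e\ge0.9\,q_e\qquad\text{whenever }q_e\ge p^{-3}. \tag{A.9}
$$

**Step 2: regularizing the degrees.** Let $\deg(v)=\sum_{e\ni v}q_e\le1$. Edges with $q_e<p^{-3}$ have total weight at most $s/2$, and we discard them. The endpoints of the other edges fall into $O(\log p)$ dyadic classes according to $\deg$. Choose the pair of classes that carries the most weight. If the two classes coincide, split that class by a cut that retains half the weight.

We obtain disjoint sets $A,B$, a set $E$ of undiscarded edges between them, and numbers $1\ge\alpha\ge\beta\ge p^{-3}$. They satisfy $\deg\le\alpha$ on $A$, $\deg\le\beta$ on $B$, and

$$
\alpha|A|\le4s,\qquad\theta s\le\sum_{e\in E}q_e\le\beta|B|\le4s,\qquad\theta=c/\log^2p. \tag{A.10}
$$

Set $q_e=r_e=0$ outside $E$. By the Cauchy–Schwarz inequality,

$$
\sum_{a\in A}\sum_{b,b'\in B}q_{ab}q_{ab'}\ge\theta^2s\alpha/4.
$$

Write this sum as $W_\sim+W_{\not\sim}$, according to whether $b\sim b'$. One of the two terms is at least $\theta^2s\alpha/8$.

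**Step 3: the case $W_\sim\ge\theta^2s\alpha/8$.** Draw a crossing matching $M$, independent of the data, by (A.6) with weights $q$ and degree bound $\alpha$. Let $T_0$ consist of the edges $ab\in N\cap E$, with $a\in A$, for which $M$ contains some $ab'$ with $b'\sim b$. Then

$$
\mathbb E|T_0|\ge W_\sim/(8\alpha)\ge\theta^2s/64.
$$

The map $ab\mapsto ab'$ is injective. By Lemmas A.3 and A.4, $n_0\iota|T_0|\le C\overline F(N)$ with probability at least $1-2p^{-5}$. Taking expectations and using (A.8),

$$
n_0\iota\,(\theta^2s/64-p^{-4})\le C\rho s.
$$

This proves (A.7) in this case.

**Step 4: the case $W_{\not\sim}\ge\theta^2s\alpha/8$.** For $b\not\sim b'$ in $B$, define

$$
q'_{bb'}=\alpha^{-2}\sum_{a\in A}q_{ab}q_{ab'}.
$$

These weights sum to at most $\gamma:=\beta/\alpha$ at each vertex. Draw a crossing matching $M$ on $B$, independent of the data, by (A.6) with weights $q'$ and degree bound $\gamma$.

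Let $W(r)$ be the sum $W_{\not\sim}$ with $q$ replaced by $r$. By (A.9) and the inequality $xy\ge x+y-1$ on $[0,1]^2$, we have $\mathbb EW(r)\ge0.8W_{\not\sim}$. Also $W(r)\le W_{\not\sim}$. There is therefore a value of $\mathbf Y$ for which all of the following hold:

1. $\mathcal E$ occurs;
2. $\mathbb E[\overline F(N)_+\mid\mathbf Y]\le20\rho s$;
3. $W(r)\ge W_{\not\sim}/2$;
4. conditionally on $\mathbf Y$, (A.5) fails for $M$ with probability at most $p^{-3}$.

Indeed, Lemma A.2 and Markov's inequality bound the four failure probabilities by $p^{-5}$, $0.1$, $0.4$ and $p^{-2}$. Fix such a value. All probabilities below are conditional on it.

We first build a random matching on $B$. Let $R=\lceil1/\alpha\rceil\le2/\alpha$ and $\eta=1/28$. Draw $2R$ independent copies of $N$ from its conditional law. In each copy, discard the edges outside $E$, and retain each other edge $e$ independently with probability $\eta r_e/q_e^{\mathbf Y}\le\eta$. Call the resulting matchings *layers*. Each layer contains $e$ with probability $\eta r_e$.

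A *wedge* consists of an edge $ab$ in one of the first $R$ layers and an edge $ab'$ in one of the last $R$ layers, where $a\in A$ and $b\not\sim b'$. It is *isolated* if no other edge of any layer touches $a$, $b$ or $b'$.

Given that a wedge is present, each of its own two layers creates a conflict with probability at most $\eta$. The other layers create one with probability at most $3\cdot2R\eta\alpha\le12\eta$. So the wedge is isolated with conditional probability at least $1/2$.

Let $N'$ be the matching formed by the pairs $bb'$ of the isolated wedges. By property 3 and (A.10),

$$
\mathbb P(bb'\in N')\le2\eta^2R^2\sum_aq_{ab}q_{ab'}\le q'_{bb'},\qquad
\mathbb E|N'|\ge\tfrac12\eta^2R^2W(r)\ge c\theta^2\gamma|B|.
$$

Moreover, $N'$ is $2$-routable in the $2R\le4p^3$ copies of $N$. Lemma A.2, property 2 and (A.10) give

$$
\mathbb E\overline F(N')\lesssim_{\log}\rho s/\alpha\lesssim_{\log}\rho\gamma|B|.
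$$

Now apply Lemma A.5 to $N'$ and $M$, with $\vartheta=c\theta^2$. It gives $T\subset M$ with $|B|\lesssim_{\log}\mathbb E|T|$. This matching is $\ell$-routable in $t$ copies of $N'$, where $\ell\lesssim_{\log}1$ and $t\lesssim_{\log}1/\gamma\le p^3$. By Lemma A.2,

$$
\mathbb E\overline F(T)\lesssim_{\log}t\,\mathbb E\overline F(N')\lesssim_{\log}\rho|B|.
$$

On the other hand, $\overline F\ge0$ on $\mathcal E$, so property 4 gives

$$
\mathbb E\overline F(T)\ge\frac{n_0\iota}6\big(\mathbb E|T|-p^{-2}\big).
$$

The last two displays imply (A.7). This completes the proof of Theorem 4.1. ∎

## Appendix B. Proofs of the recovery results

### B.1. Proof of Theorem 4.2

(a) We count the challenges $(G',M)$ to a fixed partition $G$ with $|M|=s$. There are at most $p^{2s}$ choices for $M$. Split the vertices of $M$ off from $G$ as singletons. By maximality of $M$, the resulting partition refines $G'$. It has at most $|G|+2s\le|G'|+2s$ groups. So $G'$ is obtained from it by at most $2s$ merges, which leaves at most $p^{4s}$ choices.

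For a challenge to $G^*$, the law $P$ is $\langle M\rangle$-invariant. Markov's inequality and the weights bound the rejection probability by $\sum_{s\ge1}p^{6s}p^{-9s}\le2p^{-3}$.

(b) With probability at least $0.95-2p^{-3}\ge0.9$, the conclusion of Theorem 4.1 holds and $G^*$ is not rejected. On this event, $|\widehat G|\le K$. If $\widehat G\ne G^*$, then $\widehat G$ does not refine $G^*$, so it has a challenge $(G^*,M)$. Since $\widehat G$ is not rejected,

$$
(n\iota/\Lambda-\lambda)|M|<d. \tag{B.1}
$$

This contradicts the hypothesis.

(c) Consider one batch, with output $\widehat G$. The argument for (B.1) shows that, with probability at least $0.9$, either $\widehat G=G^*$, or $|\widehat G|\le K$ and $\widehat G$ has a challenge $(G^*,M)$ with $|M|<m/40$.

In the second case, let $V$ be the vertex set of $M$, so that $|V|<m/20$. Outside $V$, the partition $\widehat G$ refines $G^*$, and all $K$ groups of $G^*$ remain nonempty. Hence the two partitions agree outside $V$.

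The law of $\widehat G$ is invariant under every permutation $g$ within the groups of $G^*$. Indeed, applying $g$ to the output amounts to replacing the batch and its relabelling, $(\mathbf X,\pi)$, by $(g\mathbf X,\pi g^{-1})$, which has the same law. Averaging over $g$, any fixed pair is wrongly joined or separated with probability at most $0.1+2/20=0.2$.

By Hoeffding's inequality, the majority is wrong on a given pair with probability at most $e^{-0.18J_0}\le p^{-3}$. A union bound over pairs concludes the proof. ∎

### B.2. Proof of Theorem 3.1

*Lower bound.* Let $M$ attain the minimum in (1.1). If the anchors are chosen uniformly and independently, each pair of $M$ avoids them with probability at least $1/4$. Fix anchors that are avoided by some $M_0\subset M$ with $|M_0|\ge|M|/4$.

Let $\omega$ be uniform on $\langle M_0\rangle$, and draw the sample from $\omega P$. The partition $\omega G^*$ and the anchors determine $\omega$. So a successful estimator recovers each of the $|M_0|$ independent bits of $\omega$ with error probability at most $1/4$. By the binary Fano inequality, each bit has mutual information at least $1/8$ with the sample. Hence

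$$
|M|/32\le|M_0|/8\le nI_P(M_0)\le n\iota|M|.
$$

*Upper bounds.* With anchors, set $w_{\pi G^*}(\pi P)=1$ for every $\pi$ that fixes them, and leave the other lists empty. This is well defined, because $\pi G^*$ and the anchors determine $\pi P$. Apply Theorem 4.2(b) with $d=0$.

Without anchors, let $w_{G'}$ be uniform on $\{\pi P:\pi G^*=G'\}$. This set has at most $K!$ elements. Apply Theorem 4.2(b) and (c) with $d=\log K!$. ∎

### B.3. Proof of Proposition 3.2

(a) Let $g\in\{-1,1\}^p$ have zero sum, and let $0<\varepsilon\le1/2$. Under the first law, $X=g$ with probability $\varepsilon$, and $X=0$ otherwise. Then $\iota=\varepsilon\log2$ and $n^*\le\lceil2/\varepsilon\rceil$.

Under the second law, each $X_a$ independently equals $g_a$ with probability $\varepsilon$, and equals $0$ otherwise. Then $\iota=(2\varepsilon-\varepsilon^2)\log2$. If $n\le\log p/(4\varepsilon)$, each variable is never revealed with probability at least $p^{-1/2}$. With probability tending to one, both groups contain such a variable. Exchanging these two variables changes the partition and preserves the likelihood. Under a uniform relabelling, the success probability is thus at most $1/2+o(1)$.

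(b) Write $K=2r+2$, and index the groups as $G_{j,u}$, with $0\le j\le r$ and $u\in\mathbb F_2$. For each observation, draw independently:

- a uniform bijection $t:G_{0,0}\cup G_{0,1}\to\{1,\dots,2m\}$;
- uniform $z_{j,u}\in[0,1]$ and $v_{j,u}\in\mathbb F_2^{2m}$, for $j\ge1$ and $u\in\mathbb F_2$.

For $a\in G_{j,u}$, set

$$
X_a=(j,z_{j,u},v_{j,u})\ \text{ if }j\ge1,\qquad
X_a=\Big(0,\ t(a),\ u+\sum_{l=1}^rv_{l,0}(t(a))\Big)\ \text{ if }j=0.
$$

The classes of $\sim$ are the $G_{j,u}$. With anchors, one observation determines them, so $\iota\ge1/32$ by Theorem 3.1.

Without anchors, use the following prior. Exchange $G_{j,0}$ and $G_{j,1}$ according to independent uniform bits $\epsilon_j$, for $j\ge1$. Split $G_{0,0}\cup G_{0,1}$ uniformly into two groups of size $m$.

Each of the $2mn$ observed bits with $j=0$ is then the sum of the unknown label $u$ and a known affine function of $\epsilon$. The linear parts of these functions are i.i.d. uniform in $\mathbb F_2^r$. If $2mn\le r-2$, they are linearly independent with probability at least $3/4$. In that case the data are independent of the split, which has at least three possible values. The success probability is at most $1/4+1/3<3/4$. Hence $n^*\ge\max\{1,(K-6)/(4m)\}$. ∎

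## Appendix C. Proofs for covariance models

### C.1. Proof of Proposition 5.1

Let $T$ be a matching. For $e=ab\in T$, put $D_e=X_a-X_b$, and let $W_e$ be a nonzero linear form in the variables not covered by $T$. Since $\cosh x\le e^{x^2/2}$, for all real $t_e$,

$$
\mathbb E_{P_T}\exp\sum_{e\in T}\big(t_eD_eW_e-t_e^2D_e^2W_e^2/2\big)\le1.
$$

We use the variational formula for KL, optimize over the $t_e$, and apply the Cauchy–Schwarz inequality. This gives

$$
I_P(T)\ge\sum_{e\in T}\frac{(\mathbb ED_eW_e)^2}{2\,\mathbb ED_e^2W_e^2}\ge\frac1{2\kappa_4}\sum_{e\in T}\mathrm{cor}(D_e,W_e)^2. \tag{C.1}
$$

Given a crossing matching $M$, choose independent uniform subsets $R_k\subset G_k^*$ of size $\lfloor|G_k^*|/2\rfloor\ge m/3$. For some choice, the pairs avoiding these sets form a matching $T\subset M$ with $|T|\ge|M|/4$.

Let $e\in T$ join groups $j$ and $k$. Taking for $W_e$ one variable from the best $R_l$ gives a squared correlation of at least $\mathrm{MCOD}(\Sigma)^2/(4|\Sigma|_\infty^2)$. Taking the difference of the averages over $R_j$ and $R_k$ gives at least

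$$
\frac{\tau^2}{(\tau+2)(\tau+6/m)}\gtrsim\min(1,\tau,m\tau^2).
$$

Conclude with (C.1) and $I_P(M)\ge I_P(T)$. ∎

### C.2. Proof of Theorem 5.2

Fix $M$. Let $D$ collect the standardized differences of its pairs. Let $U$ collect the sums of its pairs and the unmatched variables, jointly whitened. A swap changes the sign of one coordinate of $D$ and leaves everything else fixed.

Write $\mathrm{Cov}(D,U)=I+B$. The matrix $B$ has zero diagonal and $B_{UU}=0$. Under $P_M$, the covariance of $(D,U)$ is $I$. With $\psi(x)=x-\log(1+x)$,

$$
\tfrac12\log\frac{\det\Sigma_M}{\det\Sigma}=\tfrac12\operatorname{tr}\psi(B)=\mathrm{KL}\big(P\|N(0,\Sigma_M)\big)\ge I_P(M).
$$

The inequality is Lemma 2.1(a), and it proves the upper bound.

For the lower bound, let $D'_e=\mathrm{sign}(D_e)|Z_e|$, with independent standard Gaussian $Z_e$. Under $P_M$, the vector $(D',U)$ is standard Gaussian. Under $P$, it is centered with covariance $I+B'$. The matrix $B'$ has zero diagonal, and

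$$
B'_{ee'}=\frac4{\pi^2}\arcsin B_{ee'},\qquad B'_{DU}=\frac2\pi B_{DU},\qquad B'_{UU}=0.
$$

Data processing and the maximum entropy property of the Gaussian law give $I_P(M)\ge\frac12\operatorname{tr}\psi(B')$.

Let $\phi(x)=x^2$ for $|x|\le1$, and $\phi(x)=2|x|-1$ otherwise. Soft thresholding of the eigenvalues shows that

$$
\operatorname{tr}\phi(B)=\min_{B=B_1+B_2}\big(\|B_1\|_F^2+2\|B_2\|_*\big), \tag{C.2}
$$

where $\|\cdot\|_*$ is the nuclear norm. We invert the arcsine by a power series, as in Krivine's argument [18]. Let $R=\mathrm{Cov}(D')$. Then $B$ is the entrywise product of $B'$ with

$$
\frac\pi2\big(\mathbf 1\mathbf 1^t-\mathbf 1_D\mathbf 1_D^t\big)+\sum_{k\ge0}(-1)^k\frac{(\pi^2/4)^{2k+1}}{(2k+1)!}R^{\circ2k},
$$

where the entrywise powers $R^{\circ2k}$ are padded with zeros.

Entrywise multiplication by a positive semidefinite matrix with diagonal at most one contracts both norms in (C.2). Since $\pi+\sinh(\pi^2/4)<10$, we get $\operatorname{tr}\phi(B)\le100\operatorname{tr}\phi(B')$.

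Finally, $\phi\lesssim\psi$ on $(-1,\infty)$. Also $\psi\lesssim(\log\kappa)\phi$ on $[\kappa^{-2}-1,\infty)$, and this interval contains the spectrum of $B$. Thus $\operatorname{tr}\psi(B)\lesssim(\log\kappa)I_P(M)$, which proves the lower bound.

For the adaptive statement, list for each $G'$ all centered Gaussian laws that have rational covariance and are exchangeable within the groups of $G'$. Such a covariance has at most $|G'|(|G'|+3)/2$ parameters. Encode each parameter by a fixed prefix code, of length linear in its number of binary digits. Give the law weight $2^{-\text{total length}}$.

Round the entries of $\Sigma$ to a dyadic grid of mesh between $\frac12(np\kappa)^{-10}$ and $(np\kappa)^{-10}$. The resulting matrix $\Sigma'$ and all its relabellings have description length $O(K^2\log(np\kappa))$. Moreover,

$$
(1-\delta)\Sigma\preceq\Sigma'\preceq(1+\delta)\Sigma,\qquad\delta=(np\kappa)^{-9},
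$$

and the same inequalities relate $\Sigma'_M$ to $\Sigma_M$. The hypothesis on $n$ implies $\mathrm{LD}(\Sigma)\ge1/n$. So $\Sigma'$ has the same partition as $\Sigma$, and $\mathrm{LD}(\Sigma')\ge\mathrm{LD}(\Sigma)/2$. By Pinsker's inequality, the two laws of the sample are within $1/p$ in total variation. Apply Theorem 4.2(c) to $N(0,\Sigma')$. ∎

### C.3. Proof of Proposition 5.3

Let $g_a=1$ and $g_b=-1$. Put $D=X_a-X_b$ and $W=g^tX-D$. The form $W$ involves only the other variables. Direct computation gives

$$
\mathrm{Var}(g^tX)=1,\qquad\mathrm{Cov}(D,g^tX)=2/p,\qquad5/4\le\mathrm{Var}(D)\le2.
$$

So $|\mathrm{Cov}(D,W)|\ge3/4$ and $\mathrm{Var}(W)\le3$. Inequality (C.1) with $\kappa_4=3$ yields $I_P(\{ab\})\ge1/64$.

Now let $M$ be a perfect crossing matching. We have $\det\Sigma=1/p$ and $\Sigma_M\preceq I$. Hence $I_P(M)\le\frac12\log p$, and $\iota\le(\log p)/p$. The claim follows from Theorem 3.1. ∎
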